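# Safe Interval Probing for Sparse Learning: LASSO and Linear Programs in Parallel Time Nearly Linear in the Active Feature Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce **s**afe **i**nterval **p**robing (SIP), a deterministic method that solves LASSO by weighted ridge regressions. If a solution has $s$ nonzero coefficients among $p$, SIP reduces the error to an $\varepsilon$ fraction of the null loss in $O(s\log p\,\log(p/\varepsilon))$ rounds. Each round consists of at most $2p$ independent ridge regressions. The bound holds for every design matrix, every penalty and every nonnegative convex loss, and it involves no condition number, margin or sample size. It extends to fused LASSO on arbitrary graphs. For least squares with integer data bounded by $H$, the exact active set is computed with polynomial work in parallel depth $\tilde O(s^2\log H)$. SIP also solves a linear program with an $s$-sparse optimal solution in depth $\tilde O(s\log(1/\varepsilon))$, whereas the depth of interior point methods grows as the square root of the rank. In particular, linear programs with solutions of polylogarithmic support can be solved to inverse-polynomial accuracy in NC.

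## 1. Introduction

Screening and active set solvers rest on the belief that a LASSO problem with few active features should be easy. Ren et al. (2018) made this the goal of their SAIF algorithm, whose cost is meant to be governed by the size of the optimal active set $\bar{\mathcal A}$. Their complexity bound, however, contains a conditioning factor, the largest working set size $\bar p$, and the number $p_A$ of recruited features. The last two are related to $|\bar{\mathcal A}|$ only by experiments. This leaves a basic question: does sparsity of the solution, with no other assumption, limit the number of sequential steps needed to find it? We show that it does when steps may run in parallel with polynomial total work.

We begin with three related lines of research and then state our results.

### 1.1 Screening and Active Set Methods

Let $X$ be an $n\times p$ design matrix with columns $x_i$, let $\mathbf f\ge0$ be a convex loss, and put $F(\beta)=\mathbf f(X\beta)$. The LASSO problem is

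$$P^*=\min_\beta P(\beta),\qquad P(\beta)=F(\beta)+\lambda\|\beta\|_1. \tag{1}$$

By the KKT conditions there is a *dual solution* $z^*\in[-\lambda,\lambda]^p$ with

$$F(\beta)+z^{*T}\beta\ \ge\ P^*\quad\text{for all }\beta. \tag{2}$$

In the notation of Ren et al., $z^*=\lambda X^T\theta^*$. Every solution is supported on $\bar{\mathcal A}=\{i:|z_i^*|=\lambda\}$.

Safe screening encloses $z_i^*$ in an interval and discards feature $i$ if the interval excludes $\pm\lambda$ (El Ghaoui et al., 2012; Fercoq et al., 2015). Working set methods solve a sequence of small sub-problems (Johnson and Guestrin, 2015; Ren et al., 2018). Fast global rates are known under restricted eigenvalue conditions (Xiao and Zhang, 2013). Without such conditions, the homotopy path can have exponentially many segments (Mairal and Yu, 2012). The closely related method of Wolfe can also take exponentially many steps when it recruits the most violated point (Disser and Mosis, 2026).

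### 1.2 Reweighted Least Squares

Iteratively reweighted least squares replaces the $\ell_1$ norm by a sequence of weighted $\ell_2$ penalties (Daubechies et al., 2010). For basis pursuit, Kümmerle et al. (2021) prove a global linear rate under the null space property, and their rate depends on $p$. Ene and Vladu (2019) need no assumption and reach relative error $\varepsilon$ in $\tilde O(p^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ iterations.

### 1.3 Interior Point and Parallel Methods

Linear programming is P-hard (Dobkin et al., 1979). The best general depth bound with polynomial work that we know is $\tilde O(\sqrt{\mathrm{rank}}\,\log(1/\varepsilon))$, by Lee and Sidford (2019). The recent long-step method of Jiang et al. (2026) runs in matrix multiplication time, but it recenters by sequential coordinate updates.

These bounds do not improve when the solution is sparse. Enumerating supports costs work of order $\binom ps$. Sampling methods (Clarkson, 1995) reduce the number of columns, but their sub-problems need not have sparse solutions.

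### 1.4 Our Contributions

We prove that $O(s\log p\,\log(p/\varepsilon))$ rounds of ridge regressions solve (1) to error $\varepsilon P(0)$ (Theorem 2). To our knowledge, this is the first high-accuracy bound with polynomial work whose only polynomial parameter is the support size. It gives exact parallel screening (Theorem 5), the same bound for fused LASSO on any graph (Theorem 6), and a parallel algorithm for sparse linear programs (Theorem 7). The last improves on interior point depth whenever $s\le\mathrm{rank}^{1/2-c}$ for a constant $c>0$ and $p$ is polynomial in the rank.

SIP keeps an interval of half-width $w_i$ around each $z_i^*$. The analysis combines two observations.

1. A damped reweighting reaches an error comparable to the *largest single term* $w_i|\beta_i^*|$ in $O(s\log p)$ steps, whatever the loss.
2. This accuracy suffices to refute half of the interval of every feature whose term is nearly largest. Testing all intervals at once therefore halves the largest term, although the support is unknown.

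Several ingredients have precedents. Our weight update is related to the thresholded update of Ene and Vladu (2019), and counting weight increases on an unknown small set is Clarkson's (1995) idea. Repeatedly halving bounds on variables drives Chubanov's (2015) algorithm. Refuting part of a variable's range is called probing in integer programming (Savelsbergh, 1994).

Our main result concerns sequential depth. Its total work is polynomial, but larger than that of the best sequential solvers. Theorems 3 and 4 bound the total number of ridge regressions at moderate accuracy and under a margin. We report no experiments and have not optimized constants.

## 2. Safe Interval Probing (SIP) for LASSO

We work in a slightly more general setting. Let $p\ge2$, and let $F:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be proper and convex. A *ridge problem* is

$$\min_\beta\ F(\beta)+m^T\beta+\frac12\sum_i d_i\beta_i^2,\qquad d_i>0. \tag{3}$$

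We assume that (3) has a minimizer, as it does whenever $F$ is closed, and that the solver returns it together with its value. For $F(\beta)=\frac12\|\mathbf y-X\beta\|_2^2$, this is the linear system $(X^TX+\mathrm{diag}(d))\beta=X^T\mathbf y-m$. A *round* is a batch of ridge problems that are all specified before any of them is solved.

For a box $B=\prod_i[m_i-w_i,\,m_i+w_i]$ with all $w_i>0$, define

$$P_B(\beta)=F(\beta)+\max_{z\in B}z^T\beta=F(\beta)+m^T\beta+\sum_iw_i|\beta_i|. \tag{4}$$

Shrinking $B$ can only decrease $P_B$. The goal is to minimize $P=P_{B_0}$ for a given box $B_0$, and LASSO is the case $B_0=[-\lambda,\lambda]^p$. A dual solution is a point $z^*\in B_0$ satisfying (2).

Fix an integer *budget* $\bar s\ge1$ and set

$$\delta=\frac1{130\,\bar s},\qquad q=1+\delta,\qquad T=2^{15}\,\bar s\,\lceil\log_2(2\bar sp)\rceil .$$

For positive weights $a\in\mathbb R^p$, define the surrogate

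$$\Phi_B(\beta,a)=F(\beta)+m^T\beta+\frac12\sum_i\Big(\frac{w_i^2\beta_i^2}{a_i}+q^2a_i\Big). \tag{5}$$

Minimizing (5) over $\beta$ is a ridge problem.

### 2.1 PROBE and LIFT Operations

To *halve* feature $i$ in a pair $(B,a)$ is to replace its interval by one of its two closed halves, and $a_i$ by $a_i/2$. Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The operations below use a threshold $\tau$ and the routine RUN of Section 2.2, which tries to minimize a box objective.

**PROBE:** For each feature $i$ and each of its two halves, halve feature $i$ alone and call RUN on the resulting pair $(B',a')$. The half is *refuted* if the returned point $u$ has $P_{B'}(u)<\tau$.

Let $J$ be the set of features with a refuted half. For each $i\in J$, choose one refuted half, and store its box $B^i$ and its *witness* $u^i$. Then halve all features of $J$ in $(B,a)$, keeping the other half of each. Call the new box $B^+$. Put $e_i=1$ if the upper half was kept, and $e_i=-1$ otherwise.

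**LIFT:** Given $\beta$, return a witness $u^i$ with $e_iu^i_i\le0$ if there is one. Otherwise return

$$\beta'=\frac{\beta+\sum_{i\in J}\alpha_iu^i}{1+\sum_{i\in J}\alpha_i},\qquad \alpha_i=\frac{(e_i\beta_i)^-}{e_iu_i^i}. \tag{6}$$

**Theorem 1** *The following statements hold.*

*a) $\Phi_B(\beta,a)-P_B(\beta)\ge\frac12\delta(q+1)\|a\|_1\ge\delta\|a\|_1$.*

*b) Halving a feature does not increase $\Phi_B(\beta,a)$ at any $\beta$.*

*c) If a dual solution $z^*$ lies in $B$ and $\tau\le P^*$, then $z^*\in B^+$.*

*d) The point $\beta'$ returned by LIFT satisfies $P_B(\beta')\le\max\{P_{B^+}(\beta),\tau\}$.*

**Proof:** We may assume that $F(\beta)$ is finite.

a) The difference equals $\frac12\sum_i\big[(w_i|\beta_i|-a_i)^2/a_i+(q^2-1)a_i\big]$, and $q^2-1=\delta(q+1)$.

b) Halving replaces $(m_i,w_i,a_i)$ by $(m_i\pm w_i/2,\,w_i/2,\,a_i/2)$. The surrogate decreases by $\frac14(w_i^2\beta_i^2/a_i+q^2a_i)\mp\frac12w_i\beta_i$. This is nonnegative by the AM–GM inequality.

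c) If $z_i^*$ were in the discarded half, then $z^*\in B^i$. By (2) and (4) we would have $P_{B^i}(u^i)\ge P^*\ge\tau$, contradicting the refutation.

d) Directly from (4),

$$P_{B^+}(\beta)=P_B(\beta)-\sum_{i\in J}w_i(e_i\beta_i)^-,\qquad P_{B^i}(u^i)=P_B(u^i)-w_i(e_iu^i_i)^+. \tag{7}$$

If $e_iu_i^i\le0$, then $P_B(u^i)<\tau$ and we are done. Otherwise put $\alpha=\sum_{i\in J}\alpha_i$. Whenever $\alpha_i>0$ we have $\beta_i+\alpha_iu_i^i=0$. Hence, for every $i\in J$,

$$\Big|\beta_i+\sum_{j\in J}\alpha_ju^j_i\Big|\le|\beta_i|+\sum_{j\in J}\alpha_j|u^j_i|-2(e_i\beta_i)^- .$$

Use this bound on $J$, the triangle inequality outside $J$, and the convexity of $F$. We obtain

$$
\begin{aligned}
(1+\alpha)P_B(\beta')&\le P_B(\beta)+\sum_{i\in J}\alpha_iP_B(u^i)-2\sum_{i\in J}w_i(e_i\beta_i)^-\\
&=P_{B^+}(\beta)+\sum_{i\in J}\alpha_iP_{B^i}(u^i)\ \le\ P_{B^+}(\beta)+\alpha\tau ,
\end{aligned}
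$$

where the equality follows from (6) and (7). (Q.E.D.)

**Remark 1** *Part c) says that probing is safe. Part d) lets us optimize over the smaller box and repair the signs afterwards, in all coordinates at once.*

### 2.2 Implementation

Algorithm 1 is the outer loop. In phase $k$, the number $g_k$ bounds the current error and $\phi_k$ is the current minimum of the surrogate.

---

**Algorithm 1: SIP**

**Data:** $F$, box $B_0$, budget $\bar s$, scale $G$, accuracy $0<\varepsilon\le G$. **Result:** $\hat\beta$.

1. Put $K=\lceil\log_2(2pG/\varepsilon)\rceil$, $g_k=2^{1-k}pG$ and $a_0=(G,\dots,G)$.
2. Minimize $\Phi_{B_0}(\cdot,a_0)$. Let $\bar\beta_0$ be the minimizer and $\phi_0$ the minimum.
3. For $k=0,\dots,K-1$:
   - Set $\tau_k=\phi_k-g_k$.
   - PROBE $(B_k,a_k)$ with threshold $\tau_k$, using $g=g_k$ in all $2p$ parallel calls of RUN. Let $(B_{k+1},a')$ be the halved pair.
   - Set $(\bar\beta_{k+1},a_{k+1},\phi_{k+1})=\mathrm{RUN}(B_{k+1},a',g_k)$.
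4. Choose $k\in\{0,\dots,K\}$ minimizing $U_k=\max\{P_{B_k}(\bar\beta_k),\tau_0,\dots,\tau_{k-1}\}$.
5. Apply to $\bar\beta_k$ the LIFT operations of phases $k-1,\dots,0$, and return the result.

---

Algorithm 2 is the inner loop. A weight may rise quickly, but it can fall only by the factor $q$ per step. The symbol $\lceil\cdot\rceil_\zeta$ denotes rounding each entry up to a multiple of $\zeta$.

---

**Algorithm 2: RUN$(B,a,g)$**

1. Put $\zeta=g/(8pT)$ and $a^1=\lceil a\rceil_\zeta$.
2. For $t=1,\dots,T$:
   - $\beta^t=\arg\min_\beta\Phi_B(\beta,a^t)$;
   - $\tilde a_i^t=\max\{a_i^t,\,w_i|\beta_i^t|\}/q$ for all $i$;
   - $a_i^{t+1}=\lceil\min\{\tilde a_i^t,\,4g/\delta\}\rceil_\zeta$ for all $i$.
3. Return the iterate $\bar\beta$ with the least value of $P_B$, the weights $a^T$, and $\phi=\Phi_B(\beta^T,a^T)$.

---

By Theorem 1-a), we always have $P_B(\bar\beta)\le\phi$.

## 3. Convergence Analysis

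We first analyze the inner loop. We then count rounds, ridge problems and parallel depth.

### 3.1 Algorithm Properties

The first lemma says that each step either lowers the surrogate or raises weights on the support of a good solution.

**Lemma 1** *Let $\beta$ minimize $\Phi_B(\cdot,a)$. Put $\rho_i=w_i|\beta_i|/a_i$, $\tilde a_i=a_i\max\{1,\rho_i\}/q$ and $\Delta=\Phi_B(\beta,a)-\Phi_B(\beta,\tilde a)$. Then $\Delta\ge0$. Moreover, if $P_B(\beta^\circ)\le V\le P_B(\beta)$, then*

$$\frac{\Phi_B(\beta,a)-V}{3}\ \le\ \frac\Delta\delta+\sum_iw_i|\beta_i^\circ|(\rho_i-1)^+ .$$

Neither kind of progress can continue for long, which gives the second lemma.

**Lemma 2** *Suppose that a vector $\beta^\circ$ and a real number $V$ satisfy*

$$P_B(\beta^\circ)\le V,\qquad \min_\beta\Phi_B(\beta,a)\le V+3g,\qquad \sum_i\Big\lceil\frac{w_i|\beta_i^\circ|}{4g}\Big\rceil\le\bar s. \tag{8}$$

*Then the output of $\mathrm{RUN}(B,a,g)$ satisfies $P_B(\bar\beta)<V$ or $\phi\le V+g/2$. In both cases $P_B(\bar\beta)\le V+g/2$.*

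Both lemmas are proved in Appendix A. RUN does not need to know $\beta^\circ$ or $V$.

### 3.2 Complexity Analysis

#### 3.2.1 Number of Rounds

Fix an integer $1\le s\le p$, and let $w_{k,i}$ denote the half-widths of $B_k$. Call $\beta^\circ$ a *comparator* if

$$\|\beta^\circ\|_0\le s,\qquad\sum_iw_{0,i}|\beta_i^\circ|\le G,\qquad P(\beta^\circ)<\infty .$$

**Theorem 2** *With budget $\bar s=s$, SIP uses $O\big(s\log p\,\log(pG/\varepsilon)\big)$ rounds of at most $2p$ ridge problems each.*

*a) Its output satisfies $P(\hat\beta)\le P(\beta^\circ)+\varepsilon$ for every comparator $\beta^\circ$.*

*b) If some comparator is optimal and $z^*$ is a dual solution, then $z^*\in B_k$ and $\phi_k-g_k\le P^*\le\phi_k$ for all $k\le K$.*

**Proof:** There are $1+2KT$ rounds, which gives the stated count.

a) Fix a comparator and put $P^\circ=P(\beta^\circ)$. Say that index $k$ *undercuts* if $P_{B_k}(\bar\beta_k)<P^\circ$. We claim that if none of $0,\dots,k$ undercuts, then

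$$P^\circ\le\phi_k\le P^\circ+g_k\qquad\text{and}\qquad w_{k,i}|\beta_i^\circ|\le4g_k\ \text{ for all }i. \tag{9}$$

The first inequality holds because $\phi_k\ge P_{B_k}(\bar\beta_k)$. We prove the other two by induction.

For $k=0$, evaluating (5) at $\beta^\circ$ gives $\phi_0\le P^\circ+G/2+pG\le P^\circ+g_0$. Also $w_{0,i}|\beta_i^\circ|\le G\le4g_0$.

Now assume (9) at $k$. The third condition of (8) then holds with $g=g_k$ for every box contained in $B_k$.

Let $i$ be any feature with $w_{k,i}|\beta_i^\circ|\ge2g_k$. Consider the probe of its lower half if $\beta_i^\circ>0$, and of its upper half otherwise. Its box $B'$ satisfies

$$P_{B'}(\beta^\circ)=P_{B_k}(\beta^\circ)-w_{k,i}|\beta_i^\circ|\le P^\circ-2g_k\le\phi_k-2g_k .$$

Take $V=\phi_k-2g_k$. By Theorem 1-b), the surrogate of this probe has minimum at most $\phi_k=V+2g_k$. By Lemma 2, the probe returns a point of value at most $V+g_k/2<\tau_k$. Thus feature $i$ is halved. It follows that

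$$w_{k+1,i}|\beta_i^\circ|\le2g_k=4g_{k+1}\quad\text{for all }i .$$

For the last call of RUN in the phase, take $V=P^\circ$. We have $P_{B_{k+1}}(\beta^\circ)\le V$, and Theorem 1-b) bounds the initial minimum of the surrogate by $\phi_k\le V+g_k$. If $k+1$ does not undercut, Lemma 2 gives $\phi_{k+1}\le P^\circ+g_{k+1}$. This proves the claim.

Whenever (9) holds at $j$, we have $\tau_j\le P^\circ$. So if $k$ is the first index that undercuts, then $U_k\le P^\circ$. If no index undercuts, then $U_K\le P^\circ+g_K\le P^\circ+\varepsilon$. Repeated use of Theorem 1-d) gives $P(\hat\beta)\le\min_kU_k\le P^\circ+\varepsilon$.

b) Take $P^\circ=P^*$, and suppose $z^*\in B_j$ for all $j\le k$. By (2), $P_{B_j}\ge P^*$ for these $j$, so none of them undercuts and (9) holds at $k$. If $k<K$, then $\tau_k\le P^*$, and Theorem 1-c) gives $z^*\in B_{k+1}$. (Q.E.D.)

**Remark 2** *For the LASSO problem (1), every solution satisfies $\lambda\|\beta^*\|_1\le P(0)$, so we may take $G=P(0)$. Error $\varepsilon P(0)$ is then reached in $O(s\log p\,\log(p/\varepsilon))$ rounds, uniformly in $X$, $\lambda$, $n$ and the loss. Sparsity is needed only at the given $\lambda$. Solutions for larger penalties, or for subsets of the features, may be dense.*

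#### 3.2.2 Number of Ridge Problems

At moderate accuracy, probing is unnecessary.

**Theorem 3** *Run SIP without PROBE, so that $B_k=B_0$ throughout, with budget $\bar s=s+\lceil G/\varepsilon\rceil$. It solves $O\big((s+G/\varepsilon)\log^2(pG/\varepsilon)\big)$ ridge problems in total, and Theorem 2-a) still holds.*

At high accuracy, we can follow SAIF and recruit features incrementally. Consider (1), fix $\mu\in(0,1]$, and start with $\mathcal A=\emptyset$. Only features in $\mathcal A$ are probed. In each phase, the following loop precedes PROBE.

**ADD:** Form $(\tilde B,\tilde a)$ from $(B_k,a_k)$ by multiplying the interval and the weight of every feature outside $\mathcal A$ by $1-\mu/2$. Let $u$ be the point returned by $\mathrm{RUN}(\tilde B,\tilde a,g_k)$. If $P_{\tilde B}(u)\ge\tau_k$, leave the loop. Otherwise draw $i\notin\mathcal A$ with probability proportional to $|u_i|$, add it to $\mathcal A$, and repeat.

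**Theorem 4** *Suppose (1) has an $s$-sparse solution. Let $\mathcal N=\{i:|z_i^*|>(1-\mu)\lambda\}$, $G=P(0)$ and $\bar s=s\lceil2/\mu\rceil$. Then SIP with ADD always returns $\hat\beta$ with $P(\hat\beta)\le P^*+\varepsilon$. In expectation, it recruits at most $2|\mathcal N|$ features and solves*

$$O\Big((|\mathcal N|+1)\,\frac s\mu\,\log\frac p\mu\,\log\frac{pG}\varepsilon\Big)$$

*ridge problems in total.*

Appendix B proves Theorems 3 and 4.

#### 3.2.3 Parallel Complexity and Exact Solutions

Here *work* and *depth* mean the size and depth of uniform Boolean circuits. The notation $\tilde O$ hides factors polylogarithmic in the input length.

**Theorem 5** *Let $F(\beta)=\frac12\|\mathbf y-X\beta\|_2^2$. Suppose that $\lambda\ge1$ and the entries of $X$ and $\mathbf y$ are integers of absolute value at most $H\ge2$, and that (1) has an $s$-sparse solution. The following can be computed deterministically with polynomial work.*

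*a) Given $s$ and a rational $0<\varepsilon\le1/2$, a point with $P(\hat\beta)\le P^*+\varepsilon$, in depth $\tilde O(s\log(H/\varepsilon))$.*

*b) Given $s$, the exact set $\bar{\mathcal A}$ and the signs of $z^*$ on it, in depth $\tilde O(s^2\log H)$.*

*c) If the columns indexed by $\bar{\mathcal A}$ are linearly independent, the exact solution $\beta^*$, in depth $\tilde O(s^2\log H)$ and without knowledge of $s$.*

The proof is in Appendix C.

**Remark 3** *Part b) is complete safe screening: every feature outside $\bar{\mathcal A}$ is removed, however close it is to being active. The depth is polylogarithmic whenever $s$ and $\log H$ are.*

## 4. SIP for Fused LASSO and Linear Programs

The fused LASSO objective is

$$Q(\beta)=F(\beta)+\lambda\|D\beta\|_1,\qquad D\in\mathbb R^{r\times p}. \tag{10}$$

Ren et al. (2018) treat trees by transforming (10) into a LASSO problem. Because Theorem 2 allows any convex loss, we can treat every matrix $D$. The ridge problems become

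$$\min_\beta\ F(\beta)+m^TD\beta+\frac12\sum_{j=1}^r d_j(D\beta)_j^2 . \tag{11}$$

**Theorem 6** *Let $F$ be finite, convex and nonnegative, let $r\ge2$, and assume that the problems (11) have minimizers. Suppose $Q$ has a minimizer $\beta^*$ with $\|D\beta^*\|_0\le s$, where $1\le s\le r$. For $0<\varepsilon\le1$, a point with $Q(\hat\beta)\le Q(\beta^*)+\varepsilon Q(0)$ can be found in $O(s\log r\,\log(r/\varepsilon))$ rounds of at most $2r$ problems (11).*

On a graph, $s$ bounds the number of edges across which $\beta^*$ changes. For least squares, (11) always has a minimizer, and it is a linear system in $X^TX$ plus a weighted Laplacian.

An asymmetric box gives linear programming.

**Theorem 7** *Let $A\in\mathbb R^{n\times p}$ have full row rank. Suppose that*

$$\min\{c^Tx:\ Ax=b,\ x\ge0\}$$

*has an optimal solution $x^*$ with $\|x^*\|_0\le s$ and $\|x^*\|_1\le R$. Given $s$, $R>0$ and $0<\varepsilon\le1/2$, SIP finds $x$ with*

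$$Ax=b,\qquad\sum_ix_i^-\le\varepsilon R,\qquad c^Tx\le c^Tx^*+\varepsilon\|c\|_\infty R$$

*in $O(s\log p\,\log(p/\varepsilon))$ rounds of $O(p)$ linear systems. For rational inputs, the work is polynomial and the depth is $\tilde O(s\log(1/\varepsilon))$.*

Appendix D proves Theorems 6 and 7.

**Remark 4** *Theorem 7 needs no interior point, no uniqueness and no bound on a dual solution. When $s$ and $\log(1/\varepsilon)$ are polylogarithmic, it is an NC algorithm.*

## 5. Conclusions

Sparsity of the solution alone bounds the number of sequential steps needed for $\ell_1$-regularized learning. SIP takes a number of rounds nearly linear in the active feature size and logarithmic in the inverse error, for every convex loss. The same holds for fused LASSO on any graph and for linear programs.

Two questions remain open. We do not know whether the *total* number of ridge problems can be $\mathrm{poly}(s,\log p,\log(1/\varepsilon))$ without a margin. We also do not know whether the depth can be reduced from $s$ to $\sqrt s$.

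## Appendix A. Proofs of Lemma 1 and Lemma 2

**Proof of Lemma 1:** The function $v\mapsto w_i^2\beta_i^2/v+q^2v$ decreases up to $v=w_i|\beta_i|/q$ and increases afterwards. Hence $\tilde a$ minimizes $\Phi_B(\beta,\cdot)$ over $\{a':a'\ge a/q\}$. Comparing with $a'=a$ gives $\Delta\ge0$. Comparing with $a'=a/q$ gives

$$\Delta\ge\frac12\sum_ia_i(\rho_i^2+q^2-q\rho_i^2-q)=\frac\delta2\sum_ia_i(q-\rho_i^2). \tag{12}$$

Put $z_i=m_i+w_i^2\beta_i/a_i$, so that $|z_i-m_i|=w_i\rho_i$. Optimality of $\beta$ means $-z\in\partial F(\beta)$. With $\Pi=\sum_iw_i|\beta_i^\circ|(\rho_i-1)^+$, we get

$$F(\beta)+z^T\beta\le F(\beta^\circ)+z^T\beta^\circ\le P_B(\beta^\circ)+\Pi\le V+\Pi .$$

On the other hand,

$$\Phi_B(\beta,a)=F(\beta)+z^T\beta+\frac12\sum_ia_i(q^2-\rho_i^2).$$

Write $E=\Phi_B(\beta,a)-V$. The last two displays, (12), and $q^2-q=q\delta$ give

$$E\le\Pi+\frac\Delta\delta+\frac{q\delta}2\|a\|_1 .$$

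Since $V\le P_B(\beta)$, Theorem 1-a) yields $\frac12\delta(q+1)\|a\|_1\le E$. The last term above is therefore at most $\frac q{q+1}E\le\frac23E$. (Q.E.D.)

**Proof of Lemma 2:** Assume $P_B(\beta^t)\ge V$ for all $t$, since otherwise the first alternative holds. Put

$$E_t=\Phi_B(\beta^t,a^t)-V\ge0,\qquad\Delta_t=\Phi_B(\beta^t,a^t)-\Phi_B(\beta^t,\tilde a^t)\ge0 .$$

We must show that $E_T\le g/2$.

*Step 1: the weights stay bounded.* Since $q^2\le2$, rounding all weights up increases the surrogate by at most $p\zeta$. Thus $E_1\le3g+p\zeta$. If $E_t\le4g$, then Theorem 1-a) gives

$$\delta\|a^t\|_1\le E_t\le4g,\qquad\delta\|\tilde a^t\|_1\le E_t-\Delta_t\le4g .$$

The cap in Algorithm 2 then has no effect, so

$$a^{t+1}\ge\tilde a^t,\qquad E_{t+1}\le E_t-\Delta_t+p\zeta. \tag{13}$$

As $Tp\zeta=g/8$, induction shows that $E_t\le3g+tp\zeta\le4g$ for all $t\le T$. Consequently (13) holds for all $t<T$, and

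$$\zeta\le a_i^t\le4g/\delta\quad(t\le T),\qquad\sum_{t<T}\Delta_t\le4g. \tag{14}$$

Suppose now that $E_T>g/2$. By (13), $E_t>3g/8$ for every $t\le T$. Define

$$\kappa_i=\Big\lceil\frac{w_i|\beta_i^\circ|}{4g}\Big\rceil,\qquad\rho_i^t=\frac{w_i|\beta_i^t|}{a_i^t},\qquad\nu_t=\sum_i\kappa_i(\rho_i^t-1)^+ .$$

Call a step $t<T$ *light* if $\nu_t\le1/64$, and *heavy* otherwise.

*Step 2: there are few light steps.* In a light step, Lemma 1 gives

$$\Delta_t\ge\delta\,(E_t/3-4g\nu_t)\ge\delta g/16 .$$

By (14), there are at most $64/\delta=8320\,\bar s$ light steps.

*Step 3: there are few heavy steps.* Let $\Lambda_t=\sum_i\kappa_i\ln a_i^t$. The $\kappa_i$ are nonnegative integers, so $\prod_i\max\{1,\rho_i^t\}^{\kappa_i}\ge1+\nu_t$. Using (13), $\ln q\le\delta$ and $\sum_i\kappa_i\le\bar s$, we get

$$\Lambda_{t+1}-\Lambda_t\ge\ln(1+\nu_t)-\frac1{130}.$$

In a heavy step, $\ln(1+\nu_t)\ge1/65$. Summing over all steps gives

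$$\Lambda_T-\Lambda_1\ge\frac{T-1-8320\,\bar s}{65}-\frac{T-1}{130}=\frac{T-1}{130}-128\,\bar s .$$

Let $\ell=\lceil\log_2(2\bar sp)\rceil$, so that $1+\ln(\bar sp)\le\ell\le2\bar sp$. By (14),

$$\Lambda_T-\Lambda_1\le\bar s\ln\frac{4g}{\delta\zeta}=\bar s\ln(4160\,\bar spT)\le\bar s\ln\big(4160\cdot2^{16}(\bar sp)^3\big)\le20\,\bar s\ell .$$

Together these give $T-1\le130\cdot148\,\bar s\ell=19240\,\bar s\ell$. This contradicts $T=32768\,\bar s\ell$. (Q.E.D.)

## Appendix B. Proofs of Theorem 3 and Theorem 4

**Proof of Theorem 3:** For $k<K$ we have $g_k>\varepsilon$. Every comparator therefore satisfies

$$\sum_i\Big\lceil\frac{w_{0,i}|\beta_i^\circ|}{4g_k}\Big\rceil\le s+\frac G{4g_k}\le\bar s .$$

In the proof of Theorem 2-a), probing and the width bound in (9) served only to ensure this inequality. The rest of that proof applies unchanged. The number of ridge problems is $1+KT$. (Q.E.D.)

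**Proof of Theorem 4:** Let $\beta^*$ be an $s$-sparse solution. We show that, for every outcome of the draws and every $k\le K$,

$$z^*\in B_k,\qquad P^*\le\phi_k\le P^*+g_k,\qquad w_{k,i}|\beta_i^*|\le8g_k/\mu\ \text{ for all }i. \tag{15}$$

The case $k=0$ is as in Theorem 2. Assume (15) at $k$. Then $\tau_k\le P^*$, and the third condition of (8) holds for $\beta^*$ and every box contained in $B_k$.

Passing to $(\tilde B,\tilde a)$ does not increase the surrogate. Indeed, outside $\mathcal A$ we have $m_i=0$, and the corresponding terms of (5) are multiplied by $1-\mu/2$.

Suppose some $i\notin\mathcal A$ has $\lambda|\beta_i^*|\ge4g_k/\mu$. Then $P_{\tilde B}(\beta^*)\le P^*-2g_k$, and Lemma 2 with $V=\phi_k-2g_k$ gives $P_{\tilde B}(u)<\tau_k$. So when the ADD loop ends, every $i\notin\mathcal A$ has $\lambda|\beta_i^*|<8g_{k+1}/\mu$.

As in Theorem 2, PROBE halves every $i\in\mathcal A$ with $w_{k,i}|\beta_i^*|\ge2g_k$. This gives the third statement of (15) at $k+1$. Theorem 1-c) gives the first, and hence $P_{B_{k+1}}\ge P^*$. Lemma 2 with $V=P^*$ then gives the second. Thus (15) holds throughout, and $P(\hat\beta)\le U_K\le P^*+\varepsilon$.

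It remains to count the draws. Whenever $P_{\tilde B}(u)<\tau_k$, inequality (2) gives $P_{\tilde B}(u)<F(u)+z^{*T}u$. Since $z^*\in B_k$, this implies

$$\sum_{i\notin\mathcal A}\big(|z_i^*|-(1-\mu/2)\lambda\big)|u_i|>0 .$$

The coefficient of $|u_i|$ is at most $\mu\lambda/2$ on $\mathcal N$, and at most $-\mu\lambda/2$ outside $\mathcal N$. The draw is therefore well defined, and it lands in $\mathcal N\setminus\mathcal A$ with conditional probability above $1/2$. At most $|\mathcal N|$ draws can do so, and hence the final set satisfies $\mathbb E|\mathcal A|\le2|\mathcal N|$.

The algorithm calls RUN at most $|\mathcal A|+K(2|\mathcal A|+2)$ times, and each call solves $T$ ridge problems. (Q.E.D.)

## Appendix C. Proof of Theorem 5

We use the following standard fact (Borodin et al., 1983; Berkowitz, 1984). Iterated sums and products of integers, comparisons, integer division, and determinants of integer matrices are computable with polynomial work and polylogarithmic depth. By Cramer's rule, so are solutions of nonsingular rational linear systems. Fractions are kept unreduced.

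a) Run SIP with $G=nH^2$. We check that all numbers have polynomial length, whether or not an $s$-sparse solution exists.

Every center and half-width is an integer multiple of $\lambda2^{-K}$ of absolute value at most $\lambda$. Because of the rounding and the cap, every weight $a_i^t$ equals $\zeta$ times a positive integer of size $O(pT/\delta)$. Hence every ridge problem has data of polynomial length, uniformly over the execution. The same follows for the ridge solutions, their values and the thresholds. Each round thus costs polynomial work and polylogarithmic depth.

For LIFT, write $\beta=N/h$ and $u^i=N^i/h^i$, with integer vectors $N,N^i$ and positive integers $h,h^i$. Then (6) reads

$$\beta'=\frac{N+\sum_i\xi_iN^i}{h+\sum_i\xi_ih^i},\qquad\xi_i=\frac{(e_iN_i)^-}{|N_i^i|}.$$

Multiply the numerator and the denominator by $\prod_{i\in J}|N_i^i|$. The witnesses are ridge solutions, so each of the at most $K$ lifts adds only a fixed polynomial number of bits. Theorem 2 now gives a).

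b) Choose a solution $\beta^*$ with the smallest support $S$, so that $|S|\le s$. The columns of $X_S$ are independent. Otherwise we could move along a null vector of $X_S$. The objective is locally affine in that direction, hence constant by optimality, and we could continue until a coefficient vanished.

Put $\Gamma=(nH^2)^s$ and $h=\det(X_S^TX_S)$, with $h=1$ if $S$ is empty. By Hadamard's inequality, $1\le h\le\Gamma$. The KKT equations

$$X_S^TX_S\,\beta_S^*=X_S^T\mathbf y-\lambda\,\mathrm{sign}(\beta_S^*)$$

show that $h\beta^*$ is integral. Hence so is $hz^*$, where $z^*=X^T(\mathbf y-X\beta^*)$. Therefore

$$|z_i^*|\le\lambda-1/\Gamma\quad\text{for all }i\notin\bar{\mathcal A}.$$

Apply a) with $\varepsilon=1/(32nH^2\Gamma^2)$, and put $\hat z=X^T(\mathbf y-X\hat\beta)$. The KKT conditions also give $\frac12\|X(\hat\beta-\beta^*)\|_2^2\le P(\hat\beta)-P^*$. Thus

$$|\hat z_i-z_i^*|\le\|x_i\|_2\sqrt{2\varepsilon}\le\frac1{4\Gamma}.$$

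It follows that $\bar{\mathcal A}=\{i:|\hat z_i|\ge\lambda-1/(2\Gamma)\}$, and that $\hat z$ has the signs of $z^*$ on this set. Since $\log(1/\varepsilon)=O(s\log(nH))$, the depth is as claimed.

c) Try the values $1,2,4,\dots$ for $s$, capped at $p$. For each value, run the procedure of b) to obtain a candidate set $\mathcal A$ and signs $\sigma$. If $X_{\mathcal A}^TX_{\mathcal A}$ is nonsingular, solve

$$X_{\mathcal A}^TX_{\mathcal A}\,\beta_{\mathcal A}=X_{\mathcal A}^T\mathbf y-\lambda\sigma ,$$

and set the other coefficients to zero. Accept the result if it satisfies the KKT conditions exactly. An accepted point is optimal. By b), acceptance occurs no later than the first trial value that is at least $s$. The depth bounds of the trials sum to $\tilde O(s^2\log H)$. (Q.E.D.)

## Appendix D. Proofs of Theorem 6 and Theorem 7

**Proof of Theorem 6:** If $Q(0)=0$, return $0$. Otherwise define

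$$\tilde F(u)=\inf\{F(\beta):D\beta=u\},\qquad u\in\mathbb R^r .$$

This function is proper, convex and nonnegative. If $\beta$ solves (11), then $u=D\beta$ solves (3) for $\tilde F$, and $\tilde F(u)=F(\beta)$.

Run SIP on $\tilde F$ with $B_0=[-\lambda,\lambda]^r$, $G=Q(0)$ and accuracy $\varepsilon Q(0)$. The vector $D\beta^*$ is a comparator of value at most $Q(\beta^*)$. The proof of Theorem 2 therefore gives $\min_kU_k\le Q(\beta^*)+\varepsilon Q(0)$.

Store with each ridge solution $u$ its preimage $\beta$, and apply the convex combinations of LIFT to the preimages as well. Put $Q_B(\beta)=F(\beta)+\max_{z\in B}z^TD\beta$. At every stored ridge solution, $Q_B(\beta)=P_B(D\beta)$ for all boxes $B$. The proof of Theorem 1-d) uses only the convexity of the loss and identities for the penalty, so it applies to $Q_B$. Hence the lifted preimage satisfies $Q(\hat\beta)\le\min_kU_k$. (Q.E.D.)

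**Proof of Theorem 7:** By scaling, assume that $R=1$ and that either $\|c\|_\infty=1$ or $c=0$. Add a variable $x_0$ of cost zero and the equation $\sum_{i=0}^px_i=1$. The enlarged matrix has full row rank. The point $x^*$ extends to a nonnegative solution with at most $s+1$ nonzero entries and $\ell_1$ norm one.

Let $F(x)=c^Tx$ on the enlarged affine space and $F(x)=+\infty$ elsewhere. Put $M=2+3/\varepsilon$ and $B_0=[-M,0]^{p+1}$. On the affine space,

$$P(x)=c^Tx+M\,v(x),\qquad v(x)=\sum_{i=0}^px_i^- .$$

Apply Theorem 2 with sparsity $s+1$ and $G=M/2$. It returns a point of the affine space with

$$c^Tx+M\,v(x)\le c^Tx^*+\varepsilon\le2 .$$

This gives the bound on the cost, which is trivial when $c=0$. Since the entries of $x$ sum to one, $\|x\|_1=1+2v(x)$, and so $c^Tx\ge-1-2v(x)$. Hence $(M-2)\,v(x)\le3$, that is, $v(x)\le\varepsilon$. Finally, discard $x_0$.

Each ridge problem is a strictly convex quadratic with independent equality constraints, so it is one nonsingular linear system. Also $\log(pG/\varepsilon)=O(\log(p/\varepsilon))$. For rational inputs, the bound on bit lengths in the proof of Theorem 5-a) applies with $M$ in place of $\lambda$. (Q.E.D.)
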